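# Counting the local minimal values of a quadratic form on an arbitrary polyhedral cone

Claude

*Autonomous unpublished manuscript*

**Abstract** We count the local minimal values of a quadratic form on the unit vectors of a convex cone. For every cone generated by $p$ vectors, or defined by $p$ linear inequalities, there are at most $4(2^p-1)/(p+1)$ of them. The bound of Seeger and Torki has the larger order $2^p/\sqrt p$ and requires linearly independent generators forming no obtuse angle. If the cone contains at most $h$ pairwise obtuse vectors, we obtain $O(h\,2^p/p^{3/2})$. For pointed three-dimensional cones with $p$ extreme rays, the exact maximum is $p+1$. Finally, for a random matrix with an orthogonally invariant density, the mean number of local minima is at most two on every closed convex cone.

**Keywords** Convex cones · Conic quadratic programming · Local minimal values · Antichains

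**Mathematics Subject Classifications** 15A18 · 90C26 · 05D05

## 1 Introduction

### 1.1 The problem and the known bounds

Let $A\in\mathrm{Sym}(n)$ be a real symmetric matrix, let $K\ne\{0\}$ be a closed convex cone in $\mathbb R^n$, and let $\mathbb S_n$ be the unit sphere. We study the problem

$$\text{minimize } q_A(u)=\langle u,Au\rangle \quad\text{subject to } u\in K\cap\mathbb S_n. \tag{1}$$

Let $N(A,K)$ be the number of distinct values that $q_A$ takes at the local solutions of (1). For polyhedral $K$ we write

- $f_K(d)$ for the number of $d$-dimensional faces;
- $\nu(K)$ for the largest size of a family of non-zero faces none of which contains another.

We also put $\nu_p=\binom{p}{\lfloor p/2\rfloor}\sim\sqrt{2/\pi}\;2^p/\sqrt p$.

Seeger and Torki [9, Proposition 5] proved that every polyhedral cone satisfies

$$N(A,K)\le \sum_{d\ge1}f_K(d). \tag{2}$$

For a cone with $p$ independent generators, this is $2^p-1$. Their sharper estimates concern *infra-dual* cones, those in which $\langle u,v\rangle\ge0$ for all $u,v\in K$. In such a cone, nested faces cannot produce different local minimal values [9, Theorem 4]. It follows [9, Proposition 12 and Corollary 6] that

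$$N(A,K)\le\nu(K),\qquad\text{and}\qquad N(A,K)\le\nu_p\ \text{ if $K$ has $p$ independent generators}. \tag{3}$$

### 1.2 Aim of this work

Our purpose is to remove the hypotheses behind (3) and to lower the order of its second bound. Let $h(K)$ be the largest number of non-zero vectors of $K$ with pairwise negative inner products. Thus $h(K)=1$ exactly when $K$ is infra-dual.

**Theorem 1** *Let $A\in\mathrm{Sym}(n)$, and let $K$ be a polyhedral cone of dimension $m\ge2$.*

*(a) One has*

$$N(A,K)\le 2\sum_{k=1}^{m-1}\frac{f_K(m-k+1)}{k}\le 2(1+\ln m)\,\nu(K). \tag{4}$$

*(b) If $K$ is generated by $p$ vectors, or is the intersection of $p\ge1$ half-spaces through the origin, then*

$$N(A,K)\le \frac{4(2^p-1)}{p+1}. \tag{5}$$

*(c) One has $N(A,K)\le h(K)\,\nu(K)$. Under the hypothesis of (b), one also has*

$$N(A,K)\le \frac{72\,h(K)\,\nu_p}{p}. \tag{6}$$

No condition on angles, linear independence or pointedness is imposed. The bound (5) is smaller than $\nu_p$ for all $p\ge24$, and their ratio tends to zero. In the original setting of (3), the bound (6) gains a factor of order $p$.

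Two further results complete the picture. Theorem 3 gives the exact maximum for pointed three-dimensional cones. Theorem 4 drops polyhedrality, at the price of holding on average and for almost every matrix.

The gains in Theorem 1 are polynomial in $p$. We do not lower the base $2$, and we do not claim that (5) and (6) have the optimal order.

### 1.3 Related work and preliminaries

Antichain bounds like (3) are also known for quadratic programs on the simplex [1] and for symmetric threshold-linear networks [2]. Exponential lower bounds on the simplex are given in [1].

The rule of Sect. 2 extends the two-out-of-three rule of [9]. It has a precursor on the simplex in the exclusion rules of Vickers and Cannings [10]. The Lorentz-type sublevel sets in its proof are those used to study spherical quasi-convexity in [4]. Lemma 1 adapts the antichain-code theorem of Gunby, He, Narayanan and Spiro [5].

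For non-polyhedral cones there may be uncountably many critical values [6]. Nishijima [8] recently proved uniform finiteness for cones definable in an o-minimal structure.

For a subspace $W\ne\{0\}$, let $\lambda_1(A,W)\le\lambda_2(A,W)$ be the two smallest eigenvalues of the compression of $A$ to $W$, with $\lambda_2=+\infty$ if $\dim W=1$. Let $K^+$ be the dual cone, and put $\Delta_K(F)=K^+\cap F^\perp$ for a face $F$. Take a unit vector $x$ in the relative interior $\mathrm{ri}(F)$, and put $y=Ax-q_A(x)x$. We use two facts from [9, Theorems 1, 2 and 5].

- **(N)** If $x$ is a local solution, then $q_A(x)=\lambda_1(A,\mathrm{span}F)$ and $y\in\Delta_K(F)$.
- **(S)** If $K$ is polyhedral, $q_A(x)=\lambda_1(A,\mathrm{span}F)$ and $y\in\mathrm{ri}\,\Delta_K(F)$, then $x$ is a local solution.

The last condition in (S) holds when $y$ is orthogonal to $F$ and has positive inner product with every generator of $K$ outside $F$.

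## 2 The two-value rule

Both statements of this section rest on one observation. If $x$ is a local solution with value $\lambda$ and $x'\in K$, then

$$q_{A-\lambda I}(x+tx')\ge0\quad\text{for all small } t>0. \tag{7}$$

**Theorem 2** *Let $K$ be a closed convex cone and $W\ne\{0\}$ a subspace. The local solutions $x\in W$ with $q_A(x)\le\lambda_2(A,W)$ produce at most two values.*

*Proof* We may assume $\dim W\ge2$. Use coordinates $u_i$ in an orthonormal eigenbasis of the compression of $A$ to $W$, with eigenvalues $\mu_1\le\mu_2\le\cdots$.

Suppose that three of these solutions have different values. After changing the sign of the first basis vector if necessary, two of them, $x$ and $x'$, have non-negative first coordinates. Label them so that their values satisfy $\mu_1\le\lambda'<\lambda\le\mu_2$, and set

$$\ell(u)=\sqrt{\lambda-\mu_1}\;u_1,\qquad \varrho(u)=\Big(\sum_{i\ge2}(\mu_i-\lambda)u_i^2\Big)^{1/2}.$$

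Then $\varrho$ is a seminorm and $q_{A-\lambda I}=\varrho^2-\ell^2$ on $W$. Hence $\varrho(x)=\ell(x)$ and $\varrho(x')<\ell(x')$. The triangle inequality gives $\varrho(x+tx')<\ell(x+tx')$ for every $t>0$, which contradicts (7). □

If $L\ne\{0\}$ has codimension at most one in $W$, then $\lambda_1(A,L)\le\lambda_2(A,W)$ by interlacing. Together with (N), this gives the form of the rule that we shall use.

**Corollary 1** *Let $W$ be a subspace. The faces whose span is $W$ or a hyperplane of $W$ produce together at most two local minimal values.*

In particular, a face and all its facets produce at most two values, however many facets there are. For a two-dimensional face, this is the rule of [9, Proposition 6(a)].

**Proposition 1** *Let $x,x'$ be local solutions with different values $\lambda,\lambda'$. If both lie in a subspace $W$ with $\lambda'=\lambda_1(A,W)$, then $\langle x,x'\rangle<0$.*

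*Proof* We have $\lambda'<\lambda$. Since $x'$ is an eigenvector of the compression to $W$, we also have $\langle x,Ax'\rangle=\lambda'\langle x,x'\rangle$. Therefore

$$q_{A-\lambda I}(x+tx')=(\lambda'-\lambda)\big(2t\langle x,x'\rangle+t^2\big),$$

and (7) forces $\langle x,x'\rangle<0$. □

The next example shows that the antichain property behind (3) can fail completely when right angles are only slightly exceeded.

*Example 1* For small $\delta>0$, take unit vectors $x^1,\dots,x^n$ with $\langle x^i,x^j\rangle=-\delta$ for $i\ne j$. They form a basis. Define $A$ and $K=\mathrm{cone}\{g^1,\dots,g^n\}$ by

$$\langle x^i,Ax^j\rangle=-\max\{i,j\}\,\langle x^i,x^j\rangle,\qquad g^k=x^k-\delta(x^1+\dots+x^{k-1}).$$

By induction, $x^k$ lies in the relative interior of $F_k=\mathrm{cone}\{g^1,\dots,g^k\}$. The vector $y^k=Ax^k+kx^k$ is orthogonal to $F_k$, and

$$\langle y^k,g^j\rangle\ge(j-k)\,\delta\,(1-n\delta)>0\qquad(j>k).$$

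In the basis $x^1,\dots,x^k$, the form $q_{A+kI}$ has a zero last row. Its remaining block tends to $\mathrm{diag}(k-1,\dots,1)$ as $\delta\to0$, so the form is positive semidefinite for small $\delta$.

By (S), each $x^k$ is a local solution with value $-k$. Thus the nested faces $F_1\subset\dots\subset F_n$ produce $n$ different values, although the maximal angle of $K$ tends to $\pi/2$ as $\delta\to0$.

## 3 How many values without angular restrictions?

Let $K$ be polyhedral. For each local minimal value $\lambda$, fix a local solution $x_\lambda$ with that value and the face $F_\lambda$ such that $x_\lambda\in\mathrm{ri}(F_\lambda)$. By (N), different values have different faces. Let $a_d$ be the number of values with $\dim F_\lambda=d$.

**Proposition 2** *For $1\le d\le m-1$, where $m=\dim K$, one has*

$$(m-d)\,a_d+a_{d+1}\le 2f_K(d+1). \tag{8}$$

*Proof* Count the pairs $(\lambda,G)$ in which $G$ is a $(d+1)$-dimensional face and $F_\lambda$ is $G$ or a facet of $G$. By Corollary 1, each $G$ occurs at most twice.

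Let $F$ be a $d$-dimensional face. The image of $K$ in $\mathbb R^n/\mathrm{span}F$ is a pointed cone of dimension $m-d$, so it has at least $m-d$ extreme rays. These correspond to the $(d+1)$-dimensional faces containing $F$. The number of pairs is therefore at least the left-hand side of (8). □

*Proof of Theorem 1(a)* By (8), we have $a_{m-1}+a_m\le2f_K(m)$ and $a_{m-k}\le2f_K(m-k+1)/k$ for $2\le k\le m-1$. Adding these gives the first inequality in (4). The second follows from $f_K(d)\le\nu(K)$. □

The two descriptions of $K$ in part (b) can be handled together. For $T\subset\{1,\dots,p\}$, put

$$W_T=\begin{cases}\mathrm{span}\{g^i:i\in T\}&\text{if }K=\mathrm{cone}\{g^1,\dots,g^p\},\\ \{u:\langle c^i,u\rangle=0\ \ \forall i\notin T\}&\text{if }K=\{u:\langle c^i,u\rangle\ge0\ \ \forall i\}.\end{cases}$$

In both cases, adding one index to $T$ enlarges $W_T$ by at most one dimension, and the span of every face is some $W_T$.

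Choose $S_\lambda$ with $W_{S_\lambda}=\mathrm{span}F_\lambda$. These sets are distinct, because $\lambda=\lambda_1(A,W_{S_\lambda})$. Say that $T$ *covers* $S$ if $S\subset T$ and $|T\setminus S|=1$. Corollary 1, applied to $W_T$, yields:

$$\text{for every } T,\text{ at most two of the sets } S_\lambda \text{ are equal to or covered by } T. \tag{9}$$

*Proof of Theorem 1(b)* Let $b_s$ be the number of sets $S_\lambda$ of size $s$. Summing (9) over the sets $T$ of size $s+1$ gives

$$(p-s)\,b_s+b_{s+1}\le2\binom p{s+1}\qquad(0\le s\le p-1).$$

We keep the term $b_{s+1}$ only for $s=p-1$, and obtain

$$N(A,K)\le\sum_{s=0}^{p-1}\frac2{p-s}\binom p{s+1}=\frac2{p+1}\sum_{s=0}^{p-1}\binom{p+1}{s+1}=\frac{4(2^p-1)}{p+1}.\qquad\square$$

The sequence $(p+1)\nu_p/2^p$ is non-decreasing and exceeds $4$ at $p=24$. This justifies the comparison made in Sect. 1.2; see also Table 1.

**Table 1** The bounds for $p$ independent generators (rounded)

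| $p$ | (2), any angles | (3), infra-dual only | (5), any angles |
|---|---|---|---|
| 10 | 1023 | 252 | 372 |
| 24 | $1.68\times10^{7}$ | $2.70\times10^{6}$ | $2.68\times10^{6}$ |
| 50 | $1.1\times10^{15}$ | $1.3\times10^{14}$ | $8.8\times10^{13}$ |
| 100 | $1.3\times10^{30}$ | $1.0\times10^{29}$ | $5.0\times10^{28}$ |

## 4 Cones with few obtuse directions

An antichain of subsets of $\{1,\dots,p\}$ with pairwise Hamming distances at least three has size $O(2^p/p^{3/2})$ [5]. That theorem does not apply here, since (9) allows a set to have many neighbours at distance two. The following variant does. The degree count (10) in its proof is a device of de Caen [3].

**Lemma 1** *Let $\mathcal A$ be an antichain of subsets of $\{1,\dots,p\}$ such that no set covers three members of $\mathcal A$. Then $|\mathcal A|\le72\,\nu_p/p$.*

*Proof* If $\mathcal A$ contains the empty set or the full set, it has only one member. We exclude this case.

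Let $\mathcal U$ be the family of sets containing a member of $\mathcal A$. An *edge* is a pair $(X,Y)$ in which $Y$ covers $X$. Call it *crossing* if $X\notin\mathcal U$ and $Y\in\mathcal U$. Let $\pi(X,Y)$ be the probability that a uniformly random maximal chain contains both $X$ and $Y$. A chain has at most one crossing edge, so the sum of $\pi$ over the crossing edges is at most $1$.

Let $d(R)$ be the number of members covering $R$, and fix $S\in\mathcal A$ of size $s$. For each $i\notin S$, the set $S\cup\{i\}$ covers at most one member other than $S$. Hence

$$\sum_{j\in S}d(S\setminus\{j\})\le s+(p-s)=p,\qquad\text{and so}\qquad\sum_{j\in S}\frac1{d(S\setminus\{j\})}\ge\frac{s^2}{p} \tag{10}$$

by the Cauchy–Schwarz inequality.

For $j\in S$ and $i\notin S$, put $R=S\setminus\{j\}$ and consider the path

$$R\subset R\cup\{i\}\subset S\cup\{i\}.$$

It starts outside $\mathcal U$, because $\mathcal A$ is an antichain, and it ends inside $\mathcal U$. So one of its two edges is crossing. Charge that edge the amount

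$$\frac{1}{d(R)\,\max\{s,p-s\}\binom ps}.$$

The two edges of the path have probabilities $1/\big(s\binom ps\big)$ and $1/\big((p-s)\binom ps\big)$. The charge is therefore at most $1/d(R)$ times the probability of the charged edge.

Now fix a crossing edge $(X,Y)$.

- It is the first edge of at most $d(X)$ paths, one for each member covering $X$. These charge it at most $\pi(X,Y)$ in total.
- It is the second edge of at most two paths, one for each member covered by $Y$. These charge it at most $2\pi(X,Y)$ in total.

The sum of all charges is thus at most $3$.

On the other hand, put $t=\min\{s,p-s\}\ge1$. By (10), the paths built from $S$ carry a total charge of at least

$$\frac{(p-s)\,s^2}{p\,\max\{s,p-s\}\binom ps}\ge\frac{t^2}{p\binom pt}.$$

Finally,

$$\frac{p}{t^2}\binom pt=\frac{(t+1)(t+2)}{t^2}\cdot\frac{p}{(p+1)(p+2)}\binom{p+2}{t+2}\le\frac{6\,\nu_{p+2}}p\le\frac{24\,\nu_p}p.$$

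Each member therefore contributes at least $p/(24\nu_p)$ to a sum that is at most $3$. □

*Proof of Theorem 1(c)* By (N) and Proposition 1, the solutions $x_\lambda$ attached to a chain of faces $F_\lambda$ are pairwise obtuse. The same holds for a chain of sets $S_\lambda$. In both families, every chain thus has at most $h(K)$ members.

Sort the members of either family by the length of the longest chain ending at them. This splits the family into at most $h(K)$ antichains. An antichain of faces has at most $\nu(K)$ members. An antichain of sets $S_\lambda$ satisfies the hypothesis of Lemma 1 by (9). □

**Corollary 2** *Let $K$ be as in Theorem 1(b). Suppose that all its non-zero vectors are within an angle $\alpha<\pi/2$ of a fixed unit vector $c$. Then*

$$N(A,K)\le\frac{72\,\nu_p}{p\cos^2\alpha}.$$

*Proof* If $x^1,\dots,x^h\in K$ are pairwise obtuse unit vectors, then

$$h^2\cos^2\alpha\le\Big\langle c,\sum_i x^i\Big\rangle^2\le\Big\|\sum_i x^i\Big\|^2\le h.$$

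So $h(K)\le1/\cos^2\alpha$, and (6) applies. □

The order $2^p/p^{3/2}$ therefore holds under any fixed bound $\alpha<\pi/2$, even when the maximal angle of $K$ is close to $\pi$.

## 5 The exact answer in dimension three

For a pointed three-dimensional cone with $p$ extreme rays, the estimate in [9, Eq. (27)] is $\lfloor3p/2\rfloor+1$. Proposition 2 gives the optimal one.

**Theorem 3** *Let $p\ge3$. The maximum of $N(A,K)$ over all $A\in\mathrm{Sym}(3)$ and all pointed cones $K\subset\mathbb R^3$ with $p$ extreme rays is $p+1$.*

*Proof* Here (8) reads $2a_1+a_2\le2p$ and $a_2+a_3\le2$. Adding these to $a_3\le1$ gives $2N(A,K)\le2p+3$. This proves the upper bound.

For the lower bound, let $A_0=\mathrm{diag}(-1,0,1)$. Choose $-\pi/3<t_1<\dots<t_{p-1}<\pi/3$ with $t_1<0<t_{p-1}$, and let $K$ be generated by

$$g^0=(0,-2,-1),\qquad g^j=\big(\tfrac1{\sqrt3}\sin t_j,\ \cos t_j,\ 1\big)\quad(1\le j\le p-1).$$

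For $j,k\ge1$, the vectors $y^j=(2A_0-I)g^j$ satisfy

$$\langle y^j,g^k\rangle=1-\cos(t_j-t_k),\qquad\langle y^j,g^0\rangle=2\cos t_j-1>0.$$

Thus $y^j$ exposes the ray through $g^j$. The vector $y^1+y^2$ is positive on every generator, so $K$ is pointed. The ray through $g^0$ is also extreme, since $g^0$ is the only generator with negative last coordinate.

By (S), each $g^j/\|g^j\|$ with $j\ge1$ is a local solution for $A_0$, with value $1/2$. It remains a local solution for all $A$ near $A_0$, because the inequalities required in (S) are strict.

Next, let $m_\pm(A)$ be the minimum of $q_A$ on $C_\pm=\{u\in K\cap\mathbb S_3:\pm u_1\ge0\}$. For $j=1$ and $j=p-1$, the vectors $g^0+g^j$ have first coordinates of opposite signs, and

$$q_{A_0}(g^0+g^j)=-\tfrac13\sin^2t_j<0.$$

Hence $m_\pm(A_0)<0$, while $q_{A_0}\ge0$ on the plane $u_1=0$. For $A$ near $A_0$, both minima are thus negative and attained only off that plane. They are local minimal values.

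It remains to make the $p+1$ values distinct. Add $\varepsilon u_1u_3$ to the form, with $\varepsilon>0$ small. The value on the ray through $g^j$ becomes

$$\frac12+\frac{\varepsilon\sin t_j}{\sqrt3\,\big(2-\tfrac23\sin^2t_j\big)},$$

which is strictly increasing in $t_j$. If $m_+=m_-$, take a minimizer $z\in C_+$ and subtract $\eta zz^T$ from the matrix, with $\eta>0$ small enough to keep the other values distinct. This lowers $m_+$ by $\eta$. It lowers $m_-$ by less, since the compact set $C_-$ contains neither $z$ nor $-z$. □

These cones have $\nu(K)=p$. The first inequality in (3) is therefore false for general cones.

## 6 Beyond polyhedrality

Let $\omega$ be the standard Gaussian measure on $\mathbb R^n$. The next bound does not depend on the number of faces.

**Theorem 4** *Let $A$ be a random symmetric matrix that has a density and satisfies $QAQ^T\overset{d}{=}A$ for every orthogonal $Q$. Let $K\neq\{0\}$ be a closed convex cone.*

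*(a) If $K$ is polyhedral, the mean number of local solutions of (1) equals $2(1-\omega(K^+))$.*

*(b) For arbitrary $K$, the number of local solutions is bounded above by a random variable with mean at most $2(1-\omega(K^+))$.*

*In particular, on any given closed convex cone, (1) has finitely many local solutions for Lebesgue almost every $A$.*

*Proof* (a) Fix a non-zero face $F$ and put $L=\mathrm{span}F$. Let $\beta(F)$ be the standard Gaussian measure of $F$ in $L$, and $\gamma(F)$ that of $\Delta_K(F)$ in $L^\perp$. These are the usual internal and external angles; see [7].

Almost surely $\lambda_1(A,L)$ is a simple eigenvalue of the compression. Choose one of its two unit eigenvectors $x$ at random, and put $y=Ax-q_A(x)x\in L^\perp$.

If $L\ne\mathbb R^n$, then $y\ne0$ almost surely. The law of $(x,y/\|y\|)$ is invariant under $O(L)\times O(L^\perp)$, so it is uniform on the product of the two unit spheres. If $L=\mathbb R^n$, then $x$ is uniform and $\gamma(F)=1$. The cone $\Delta_K(F)$ spans $L^\perp$ [9, Lemma 3], and its relative boundary is a null set. By (N) and (S), the mean number of local solutions in $\mathrm{ri}(F)$ is therefore $2\beta(F)\gamma(F)$.

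By Moreau's decomposition, the sets $\mathrm{ri}(F)-\Delta_K(F)$ partition $\mathbb R^n$ as $F$ ranges over all faces. Their Gaussian measures are $\beta(F)\gamma(F)$. If $K$ is pointed, the zero face contributes $\omega(K^+)$. Otherwise there is no zero face and $\omega(K^+)=0$. Summing over the non-zero faces proves (a).

(b) Consider the closed balls $B$ that meet $K\cap\mathbb S_n$ and have rational centre and rational radius less than one. For each of them, the function

$$A\mapsto\min\{q_A(u):u\in K\cap\mathbb S_n\cap B\}$$

is concave, hence differentiable almost everywhere. Every minimizer $u$ gives a supergradient $uu^T$, and $B$ contains no antipodal unit vectors. So, almost surely, the minimizer is unique for all these balls. Each local solution $x$ is then the unique minimizer in an arbitrarily small such ball, with $x$ in its interior.

Let $z^1,z^2,\dots$ be dense in $K\cap\mathbb S_n$, and put $K_r=\mathrm{cone}\{z^1,\dots,z^r\}$. For $x$ and $B$ as above, the minimizers of $q_A$ on $K_r\cap\mathbb S_n\cap B$ converge to $x$. For large $r$ they are interior to $B$, and hence are local solutions on $K_r$.

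Let $M_r$ be the number of local solutions on $K_r$. Using disjoint balls, we see that the number of local solutions on $K$ is almost surely at most $\liminf_r M_r$. Since $K_r^+\supset K^+$, part (a) and Fatou's lemma bound the mean of this lower limit by $2(1-\omega(K^+))$.

The last assertion follows by taking the Gaussian orthogonal ensemble, whose density is positive everywhere. □

For the non-negative orthant, the mean in Theorem 4(a) is $2-2^{1-n}$. Under these random models, matrices with many local minimal values are therefore rare: by Markov's inequality, at least $k$ values occur with probability less than $2/k$.
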